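\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{specification}{Specification}

\title{\textbf{Out-of-bag variable importance for causal forests: consistency and efficiency from a single sample}}
\author{Claude}
\date{Autonomous unpublished manuscript}

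\begin{document}
\maketitle

\begin{abstract}
Causal forests estimate heterogeneous treatment effects, and the drop and relearn algorithm of B\'enard and Josse measures how much of this heterogeneity is due to each input. Its consistency was proved under smoothness and density assumptions for an idealized version, which centers the data with the true regression functions and uses three independent samples. We analyze the feasible algorithm, where all forests are grown on one sample and evaluated out of bag. It is consistent without any smoothness or density assumption, and under the original regularity conditions it recovers the set of effect modifiers. Our main result is a finite-sample expansion, valid for every axis-aligned splitting rule. The estimation error equals the average of the efficient influence function, up to the \emph{squared} approximation error of the trees and variance terms that are logarithmic in the dimension. When this remainder is $o(n^{-1/2})$, the algorithm is asymptotically normal and semiparametrically efficient, although it uses neither a one-step correction nor cross-fitting. We verify this condition for greedy forests in a sparse model with far more binary inputs than observations.
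\end{abstract}

\section{Introduction}

\subsection{Context and Objectives}

When the effect of a treatment varies between individuals, one wants to know which characteristics drive the variation. Causal forests \citep{wager2018,athey2019} are a standard estimator of such effects, but do not answer this question by themselves. \citet{benard2023} proposed to drop an input, grow the forest again with a correction for confounding, and measure the change in the predictions. Their main result (Theorem 4) states that this quantity converges in probability to the share of treatment effect variance lost with the input. It requires Lipschitz functions and a density bounded above and below, and gives neither a rate nor a limit distribution.

That theorem also concerns an idealized procedure. The outcome and the treatment are centered with their true conditional means, and independent samples serve for the first forest, the second forest, and the evaluation. The proposed algorithm instead uses one sample throughout, and centers it with out-of-bag regression forests. This matters because each centered response then depends on the other observations. The splits of a tree thus depend on the responses that are averaged in its leaves, and the usual argument based on honesty fails. \citet[Section 6.1.1]{athey2019} leave this form of centering outside their theory, and the recent analysis of \citet{patinier2026} is carried out without centering. For honest regression forests, see \citet{bladt2026}.

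Limit distributions are available for other estimators of the same importance. \citet{hines2022} derive its efficient influence function and build a one-step estimator from it, under sample splitting or a Donsker condition, and \citet{li2023} use targeted learning. \citet{morzywolek2025} test for null importance through a kernel embedding. In general debiased estimation, sample splitting can be replaced by a stability condition on the learners \citep{chen2022}. All these methods add an explicit correction based on an influence function.

\paragraph{Contributions.}
We strengthen the theorem of \citet{benard2023} in three ways, each time for the one-sample algorithm with estimated centering. Theorem \ref{thm:cons} proves consistency with no smoothness, no density, and only an integrable outcome. Theorem \ref{thm:select} shows that thresholding the importance recovers the effect modifiers, a goal raised in their conclusion. Theorem \ref{thm:main}, our main result, replaces consistency by a finite-sample expansion with a second-order remainder. It shows that the forests produce the efficient influence function by themselves, and yields confidence intervals (Corollary \ref{cor:clt}). Section \ref{sec:algo} describes the algorithm, Section \ref{sec:theory} states the theorems, and Section \ref{sec:ex} evaluates the remainder in examples. All proofs are in Appendix \ref{app}.

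The proofs rest on an exact symmetry of out-of-bag honest weights, which holds conditionally on the whole sample and therefore survives centering. We combine it with several existing ideas. Plug-in estimates built on projections have second-order bias \citep{newey1994}, forest weights implicitly estimate inverse propensities \citep{lin2022}, and the in-sample forest kernel is doubly stochastic \citep{vu2025}. The insensitivity to centering errors goes back to \citet{robinson1988}. We control adaptive splits by a union bound over partitions, as in \citet{nobel1996} and \citet{wager2015}, and our consistency proof follows the scheme of \citet{stone1977}.

\subsection{Definitions}

We observe $n$ independent copies of $(\bX,W,Y)$, with inputs $\bX\in\R^p$, treatment $W\in\{0,1\}$, and outcome $Y=WY(1)+(1-W)Y(0)$. Let
\[
\tau(\bX)=\E[Y(1)-Y(0)\mid\bX],\qquad m(\bX)=\E[Y\mid\bX],\qquad \pi(\bX)=\E[W\mid\bX],\qquad v=\pi(1-\pi).
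\]
We fix a constant $K$, and $[\cdot]_K$ denotes truncation to $[-K,K]$.

\begin{assumption}\label{A:basic}
The potential outcomes are integrable and independent of $W$ given $\bX$. Almost surely $0<\pi(\bX)<1$ and $|\tau(\bX)|\le K$. The variance $V$ of $\tau(\bX)$ is positive.
\end{assumption}

Under this assumption $\E[Y\mid\bX,W]=m+(W-\pi)\tau$. Hence, for every integrable $g(\bX)$,
\begin{equation}\label{eq:moment}
\E[(W-\pi)(Y-g)\mid\bX]=v\tau,\qquad \E[(W-\pi)^2\mid\bX]=v.
\end{equation}

We identify a function of $(\bX,W,Y)$ with the vector of its $n$ sample values. Products, ratios and truncations of vectors are taken coordinatewise, and a ratio with null denominator is set to $0$. We write $\ip{u}{u'}=n^{-1}\sum_i u_iu_i'$, $\|u\|^2=\ip{u}{u}$, and $\|u\|_1=\ip{|u|}{\one}$.

\section{Variable Importance from a Single Sample}\label{sec:algo}

\subsection{Theoretical Definition}

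For a group $J\subsetneq\{1,\dots,p\}$, let $\bX^{(-J)}$ be the inputs outside $J$, and put $\tau_J=\E[\tau(\bX)\mid\bX^{(-J)}]$ and $v_J=\E[v(\bX)\mid\bX^{(-J)}]$. The importance of $J$ \citep{hines2022} and the set of effect modifiers are
\[
\I^{(J)}=\E[(\tau-\tau_J)^2]/V,\qquad \mathcal H=\{j:\I^{(j)}>0\}.
\]
Under the assumptions of \citet{benard2023}, their Proposition 3 shows that $\mathcal H$ is the set of variables on which $\tau$ depends. Now let
\[
g_1=\tau-\tau_J,\qquad g_0=\tau-\E[\tau(\bX)],\qquad \psi=(W-\pi)\{Y-m-\tau(W-\pi)\}/v.
\]
By \citet[Section 2.3]{hines2022}, the efficient influence function of $\I^{(J)}$ in the nonparametric model is
\begin{equation}\label{eq:eif}
\phi_J=\{g_1(g_1+2\psi)-\I^{(J)}g_0(g_0+2\psi)\}/V.
\end{equation}
It has mean zero, and we denote its variance by $\sigma_J^2$.

\subsection{Out-of-Bag Forests}

The algorithm grows several forests in succession. For a given forest, $U$ is the set of available inputs, and $\F$ is the $\sigma$-field generated by the whole sample and the earlier forests. The integers $M$, $s$ and $L$ may depend on $n$, and satisfy $1\le L\le s\le n/4$.

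\begin{specification}\label{S:honest}
Given $\F$, the $M$ trees of each forest are independent and identically distributed, and each one is built as follows.
\begin{enumerate}
\item A set $S$ of $s$ indices is drawn uniformly without replacement.
\item A partition is built by recursive cuts $\{x^{(j)}\le z\}$, $j\in U$, using any randomized rule based on $\F$ and $S$. At most $L$ leaves contain sample points.
\item A set $\Es$ of $s$ indices is then drawn uniformly from the complement of $S$, to populate the leaves.
\end{enumerate}
\end{specification}

This covers the usual honest tree, where a subsample of size $a_n=2s$ is halved and the splits are optimized on the first half. The splitting rule may depend on all the responses, as it does after centering. It may not use the knowledge of which indices belong to $\Es$. In particular, we put no constraint on the number of points of $\Es$ in a leaf.

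Let $\Es(i)$ be the set of indices of $\Es$ in the leaf of $\bX_i$. The weight matrix of a tree is
\[
T_{ik}=\one\{i\notin S\cup\Es,\ k\in\Es(i)\}/|\Es(i)|,
\]
and the out-of-bag weight matrix $A$ of the forest is given by
\[
G=\frac1M\sum_{\ell=1}^M T_\ell,\qquad d=G\one,\qquad A_{ik}=G_{ik}/d_i.
\]
Thus $(Au)_i$ averages the leaf means of $u$ over the trees for which $i$ is out of bag and its leaf is not empty. We call \emph{blocks} of a tree the nonempty sets of the form $\{i\notin S:\bX_i\in\text{leaf}\}$.

\begin{proposition}\label{prop:sym}
Let Specification \ref{S:honest} hold, let $\G$ be generated by $\F$, $S$ and the partition of a tree, and put $\bar T=\E[T\mid\G]$. Then $\bar T_{ik}=\omega_\Gamma$ if $i\ne k$ lie in the same block $\Gamma$, and $\bar T_{ik}=0$ otherwise. The number $\omega_\Gamma\in[0,1]$ depends only on $(|\Gamma|,n,s)$, and $|\Gamma|\omega_\Gamma\le2$. In particular, $\bar T$ is symmetric.
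\end{proposition}

With $\Lambda=\mathrm{diag}(\bar T\one)-\bar T$, symmetry gives, for all vectors $f$ and $h$,
\begin{equation}\label{eq:dirichlet}
\ip{h}{\Lambda f}=\frac1{2n}\sum_{i,k}\bar T_{ik}(h_i-h_k)(f_i-f_k).
\end{equation}
The smoothing bias $\Lambda f$ is of first order at each point. Once averaged against $h$, it becomes a product of two within-leaf variations. This is the source of the second-order remainder in Theorem \ref{thm:main}.

\subsection{Variable Importance Algorithm}

In this notation, Algorithm 1 of \citet{benard2023}, with truncated predictions, reads as follows.
\begin{enumerate}
\item Grow two regression forests on all inputs, with weights $A^W$ and $A^Y$. Set $\hat\pi=A^WW$, $\hat m=[A^YY]_K$, $\tW=W-\hat\pi$ and $\tY=Y-\hat m$.
\item Grow the initial causal forest on all inputs, with weights $A$, and set
\[
\hat\tau=\left[\frac{A(\tW\tY)-(A\tW)(A\tY)}{A(\tW^2)-(A\tW)^2}\right]_K.
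\]
\item Grow a causal forest on $\bX^{(-J)}$, with weights $A_J$, and form the corrected predictions
\[
\hat\theta_J=\left[\frac{A_J(\tW\tY)-(A_J\tW)(A_J\tY)-A_J(\tW^2\hat\tau)+A_J(\tW^2)\,(A_J\hat\tau)}{A_J(\tW^2)-(A_J\tW)^2}\right]_K.
\]
Do the same with no input dropped, to get $\hat\theta_\emptyset$.
\item Return $\I_n^{(J)}=\hat V_J/\hat V$, where
\[
\hat V_J=\|\hat\tau-\hat\theta_J\|^2-\|\hat\tau-\hat\theta_\emptyset\|^2,\qquad \hat V=\|\hat\tau\|^2-\ip{\hat\tau}{\one}^2.
\]
\end{enumerate}

\section{Theoretical Properties}\label{sec:theory}

Consistency requires the cells to shrink. Like \citet{benard2023}, we use the constraints of \citet{meinshausen2006} for this purpose.

\begin{specification}\label{S:split}
There are constants $\gamma,\delta>0$ and a depth $D=D_n$ such that every node of depth less than $D$ is split, and each child receives at least a fraction $\gamma$ of its points from $S$. Given $\F$, $S$ and the splits of smaller depth, each $j\in U$ is the split variable of such a node with probability at least $\delta$.
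\end{specification}

These constraints can be enforced whenever no input has atoms, whatever the dependence between inputs. If nodes are split in this way until they hold fewer than $k$ points of $S$, one can take $D=\lfloor\log(s/k)/\log(1/\gamma)\rfloor$.

\begin{theorem}\label{thm:cons}
Let the distribution of $(\bX,W,Y)$ be fixed, and let Assumption \ref{A:basic} and Specifications \ref{S:honest} and \ref{S:split} hold. If $D\to\infty$, $L/n\to0$ and $M\to\infty$, then for every $J$,
\[
\E\|\hat\tau-\tau\|^2\to0,\qquad \E\|\hat\theta_J-\tau_J\|^2\to0,\qquad \I_n^{(J)}\overset{p}{\longrightarrow}\I^{(J)}.
\]
\end{theorem}

The functions $m$, $\pi$ and $\tau$ are only measurable, the law of $\bX$ may be singular, and $\pi$ may approach $0$ and $1$. The tuning conditions include the regime of \citet{benard2023}, namely fully grown trees with $a_n\to\infty$ and $a_n/n\to0$. They also allow subsamples proportional to $n$ with growing leaves. The condition $M\to\infty$ is implicit in the earlier work, which relies on the infinite forests of \citet{athey2019}.

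If we restore the original regularity conditions, with a finite variance, null importances vanish at a polynomial rate. This is enough to identify $\mathcal H$.

\begin{assumption}\label{A:lip}
The input $\bX$ takes values in $[0,1]^p$ and has a positive density there. On this cube, $m$, $\pi$ and $\tau$ are Lipschitz, $|m|\le K$ and $0<\pi<1$. Moreover $\E[Y^2]<\infty$.
\end{assumption}

\begin{theorem}\label{thm:select}
In the setting of Theorem \ref{thm:cons}, let Assumption \ref{A:lip} hold, with $D\ge c\log n$, $L\le n^{1-c}$ and $M\ge n^c$ for some $c>0$. Then there is $c'>0$ such that $\I_n^{(j)}=O_{\P}(n^{-c'})$ for all $j\notin\mathcal H$, and
\[
\P\big(\{j:\I_n^{(j)}>1/\log n\}=\mathcal H\big)\longrightarrow1.
\]
\end{theorem}

We now turn to the main result, which needs neither Specification \ref{S:split} nor Assumption \ref{A:lip}.

\begin{assumption}\label{A:bounded}
For some $\eta>0$, we have $V\ge\eta$, and almost surely $v(\bX)\ge\eta$ and $|Y|\le K/3$.
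\end{assumption}

The splitting rule enters only through the squared approximation error of a tree,
\[
B(f)=\E\min\{\|f-g\|^2: g\text{ is constant on each leaf}\}.
\]
We write $B^W$, $B^Y$, $B$, $B_J$ and $B_\emptyset$ for the five forests of the algorithm, and define
\[
B_n=B^W(\pi)+B^Y(m)+B(\tau)+B(\tau_J)+B(v)+B_J(\tau_J)+B_J(v_J)+B_\emptyset(\tau)+B_\emptyset(v),
\]
\[
r_n=B_n+\frac{L\log(epn/L)}{n}+\frac Ls+\frac1M.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A:basic} and \ref{A:bounded} and Specification \ref{S:honest} hold. There is a constant $C$, depending only on $K$ and $\eta$, such that for all $n$, $p$, $J$ and all splitting rules, $\E\|\hat\tau-\tau\|^2+\E\|\hat\theta_J-\tau_J\|^2\le Cr_n$, and
\[
\E\left[1\wedge\Big|\I_n^{(J)}-\I^{(J)}-\frac1n\sum_{i=1}^n\phi_J(\bX_i,W_i,Y_i)\Big|\right]\le Cr_n.
\]
\end{theorem}

The first bound says that the forests have errors of order at most $\sqrt{r_n}$, and a direct plug-in argument would transfer that rate to the importance. The second bound gives $\I_n^{(J)}-\I^{(J)}=O_{\P}(n^{-1/2}+r_n)$ instead. When $\I^{(J)}=0$ we have $\phi_J=0$, so that $\I_n^{(J)}=O_{\P}(r_n)$.

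Inference requires no further forest. Put
\[
\hat\psi=\frac{\tW(\tY-\hat\tau\tW)}{\max\{\hat\pi(1-\hat\pi),1/\log n\}}.
\]
Define $\hat\phi_J$ by substituting $\hat\tau-\hat\theta_J$, $\hat\tau-\ip{\hat\tau}{\one}$, $\hat\psi$, $\I_n^{(J)}$, $\hat V$ for $g_1$, $g_0$, $\psi$, $\I^{(J)}$, $V$ in \eqref{eq:eif}, and let $\hat\sigma_J=\|\hat\phi_J\|$.

\begin{corollary}\label{cor:clt}
In the setting of Theorem \ref{thm:main}, let $p$ and the distribution vary with $n$, with $K$ and $\eta$ fixed. If $r_n=o(n^{-1/2})$ and $\liminf\sigma_J>0$, then $\hat\sigma_J-\sigma_J\overset{p}{\longrightarrow}0$ and
\[
\sqrt n\,(\I_n^{(J)}-\I^{(J)})/\hat\sigma_J\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
For a fixed distribution, $\I_n^{(J)}$ is asymptotically linear with influence function $\phi_J$, and is therefore semiparametrically efficient.
\end{corollary}

The condition $r_n=o(n^{-1/2})$ plays the role of the $n^{-1/4}$ rate conditions of \citet{hines2022}, but it is not implied by them. It bears on single trees, and asks the initial causal forest to approximate $v$ and $\tau_J$ as well as $\tau$. The next section gives cases where it holds.

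\section{Examples}\label{sec:ex}

In this section, Assumptions \ref{A:basic} and \ref{A:bounded} and Specification \ref{S:honest} hold with $s=\lfloor n/4\rfloor$, so that each tree uses half of the sample.

\subsection{Lipschitz Functions}

\begin{proposition}\label{prop:lip}
Let $\bX\in[0,1]^p$ with $p$ fixed, and let $m$, $\pi$, $\tau$, $\tau_J$ and $v_J$ be Lipschitz.

(i) Under Specification \ref{S:split}, $r_n=O\big((1-\gamma\delta)^D+L\log(n)/n+1/M\big)$.

(ii) Suppose that the support of $\bX$ meets $O(h^{-p_0})$ dyadic cubes of side $h$ as $h\to0$. If the trees cut all available inputs at midpoints, down to a side $h\asymp(\log(n)/n)^{1/(p_0+2)}$, then $r_n=O\big((\log(n)/n)^{2/(p_0+2)}+1/M\big)$.
\end{proposition}

With the tuning of Theorem \ref{thm:select}, part (i) gives a polynomial rate in every dimension, for any criterion subject to Specification \ref{S:split}. In part (ii), the remainder is the square of the usual rate for Lipschitz regression. If $M/\sqrt n\to\infty$, it is $o(n^{-1/2})$ when $p_0<2$, for instance with one continuous input and any fixed number of finitely valued inputs.

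\subsection{Greedy Forests in High Dimension}

We take binary inputs, as in \citet{syrgkanis2020}. Let $\mathcal R$ be a fixed set of inputs and $J\subsetneq\mathcal R$. The law of $(\bX^{(\mathcal R)},W,Y)$ is fixed, and each value of $\bX^{(\mathcal R)}$ has positive probability. The other inputs are independent fair coins, independent of $(\bX^{(\mathcal R)},W,Y)$, and their number may grow with $n$.

Trees are grown to a depth $D\ge|\mathcal R|$, with $L=2^D\le s$, using the criterion of \citet{athey2019}. Among all available inputs, the split of a node into $N_0$ and $N_1$ maximizes
\begin{equation}\label{eq:crit}
\sum_{a\in\{0,1\}}\frac{\big(\sum_{i\in S:\,\bX_i\in N_a}\chi_i\big)^2}{|\{i\in S:\bX_i\in N_a\}|}.
\end{equation}
For a regression forest, $\chi_i$ is the response minus its node mean. For a causal forest, $\chi_i=(\tW_i-\bar W)\{\tY_i-\bar Y-\hat\beta(\tW_i-\bar W)\}$. Here $\bar W$, $\bar Y$ and $\hat\beta$ are the means of $\tW$ and $\tY$ and the least squares slope, computed on the points of $S$ in the node.

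Define the target $t(N)$ of a cell as $\E[W\mid N]$ or $\E[Y\mid N]$ for the regression forests, and as $\E[v\tau\mid N]/\E[v\mid N]$ for the causal forests. We call the model \emph{generic} if, for each forest, $t(N_0)\ne t(N_1)$ whenever a cell defined by inputs in $\mathcal R\cap U$ is split along another input in $\mathcal R\cap U$. This excludes only a Lebesgue null set of values of $(\pi,m,\tau)$.

\begin{proposition}\label{prop:greedy}
In a generic model, $r_n=O\big(2^D\log(pn)/n+1/M\big)$. Hence Corollary \ref{cor:clt} applies as soon as $\sigma_J>0$, $2^D\log(pn)=o(\sqrt n)$ and $M/\sqrt n\to\infty$.
\end{proposition}

\section{Conclusion}

The drop and relearn importance of causal forests needs neither oracle centering nor independent samples. It is consistent without smoothness or density assumptions, it identifies the effect modifiers, and it agrees with an efficient estimator up to a second-order remainder. For inference, the bound suggests subsamples proportional to $n$, far fewer than $\sqrt n$ leaves per tree, and far more than $\sqrt n$ trees.

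Two questions remain open. For Lipschitz functions of two or more continuous inputs, our bound gives a rate but not a limit law, and we do not claim that this rate is minimax. At null importance, the linear term vanishes, and a test with a prescribed nonzero asymptotic level would require the distribution of the remainder.

\appendix

\section{Proofs of Propositions \ref{prop:sym}--\ref{prop:greedy}, Theorems \ref{thm:cons}--\ref{thm:main} and Corollary \ref{cor:clt}}\label{app}

Each lemma concerns one arbitrary forest satisfying Specification \ref{S:honest}, with inputs $U$, weights $A$ and approximation error $B$. For one of its trees, $\Pi$ is the orthogonal projection onto the span of the block indicators, and
\[
\xi=T\one\in\{0,1\}^n,\qquad \bar\xi=\bar T\one,\qquad \bar d=\E[\xi\mid\F].
\]
Given $\F$, each $d_i$ is the mean of $M$ independent Bernoulli variables with parameter $\bar d_i$. Note that $d\,(Au)=Gu$, even where $d$ vanishes. We write $\bar u_\Gamma$ for the mean of $u$ on $\Gamma$, and put
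\[
q=1-\frac{2s}{n}\ge\frac12,\qquad \lambda_n=\frac{L\log(epn/L)}{n}\ge\frac Ln,\qquad \rho_n=\lambda_n+\frac Ls+\frac1M.
\]
The value of $C$ may change from line to line. Finally, let $w=W-\pi$, $Q=\tW(\tY-\hat\tau\tW)$, and $\Psi(z)=[(z_1+z_2z_5-z_3z_4)/(z_5-z_3^2)]_K$ for $z\in\R^5$. Coordinatewise,
\begin{equation}\label{eq:Psi}
\begin{aligned}
\hat\tau&=\Psi\big(A(\tW\tY),\,0,\,A\tW,\,A\tY,\,A(\tW^2)\big),\\
\hat\theta_J&=\Psi\big(A_JQ,\,A_J\hat\tau,\,A_J\tW,\,A_J\tY,\,A_J(\tW^2)\big).
\end{aligned}
\end{equation}

\subsection{Out-of-Bag Weights}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
The entry $T_{ik}$ vanishes unless $i$ and $k$ are distinct members of one block $\Gamma$. Given $\G$, the law of $\Es$ is invariant under permutations of the complement of $S$. So $\bar T_{ik}$ is the same for all ordered pairs of distinct members of $\Gamma$, and depends only on $(|\Gamma|,n,s)$. The rows of $T$ sum to at most one, so $(|\Gamma|-1)\omega_\Gamma\le1$. This gives the bounds when $|\Gamma|\ge2$. For singletons we set $\omega_\Gamma=0$.
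\end{proof}

\begin{lemma}\label{lem:tree}
Let $u,u'$ be $\F$-measurable vectors, and $f$ a bounded function of $\bX^{(U)}$.

(i) $\E\|Tu\|_1\le\E\|u\|_1$ and $\E\|Tu\|^2\le\E\|u\|^2$.

(ii) The matrix $\Lambda$ is symmetric and positive semidefinite. Each of $\E\ip{f}{\Lambda f}$, $\E\|\Lambda f\|^2$ and $\E\|Tf-\xi f\|^2$ is at most $4B(f)$.

(iii) If $|u|,|u'|\le1$, then
\begin{gather*}
\|\bar Tu\|^2\le8\|\Pi u\|^2+4L/n,\qquad |\ip{u'}{\bar Tu}|\le2\|\Pi u\|\|\Pi u'\|+2L/n,\\
\E[\|Tu\|^2\mid\G]\le\|\Pi u\|^2+2L/s.
\end{gather*}

(iv) $0\le\bar d\le q$ and $\|q-\bar d\|_1\le L/s$.
\end{lemma}

\begin{proof}
(i) For $a\in\{1,2\}$, Jensen's inequality gives $|Tu|^a\le T(|u|^a)$. By symmetry of $\bar T$, $\E\ip{\one}{T(|u|^a)}=\E\ip{\bar\xi}{|u|^a}$, and $\bar\xi\le1$.

(ii) By \eqref{eq:dirichlet}, the eigenvalues of $\Lambda$ lie in $[0,2]$, and $\Lambda g=0$ if $g$ is constant on each leaf. Hence $\|\Lambda f\|^2\le2\ip{f}{\Lambda f}\le4\|f-g\|^2$ for such $g$. Moreover $(Tf-\xi f)_i^2\le\sum_kT_{ik}(f_k-f_i)^2$, so $\E[\|Tf-\xi f\|^2\mid\G]\le2\ip{f}{\Lambda f}$.

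(iii) For $i\in\Gamma$ we have $(\bar Tu)_i=|\Gamma|\omega_\Gamma\bar u_\Gamma-\omega_\Gamma u_i$. The first two bounds follow from $|\Gamma|\omega_\Gamma\le2$ and $\omega_\Gamma\le1$.

For the third, condition on $\G$ and let $Z_\Gamma=|\Gamma\cap\Es|$. Draw $i$ uniformly among the $n-2s$ out-of-bag indices, let $\Gamma(i)$ be its block, and put $\Es'=\Es\cup\{i\}$. Given $\Es'$, the index $i$ is uniform on $\Es'$. Therefore
\begin{equation}\label{eq:exch}
\frac1n\,\E\sum_\Gamma\frac{|\Gamma|-Z_\Gamma}{Z_\Gamma+1}=q\,\E\frac1{|\Es'\cap\Gamma(i)|}\le\frac{L}{s+1}.
\end{equation}
Now $\|Tu\|^2=n^{-1}\sum_{\Gamma:Z_\Gamma\ge1}(|\Gamma|-Z_\Gamma)\,\bar u_{\Gamma\cap\Es}^2$. Given the value of $Z_\Gamma\ge1$, the set $\Gamma\cap\Es$ is a simple random sample of $\Gamma$. Hence $\E[\bar u_{\Gamma\cap\Es}^2\mid Z_\Gamma]\le\bar u_\Gamma^2+1/Z_\Gamma\le\bar u_\Gamma^2+2/(Z_\Gamma+1)$, and \eqref{eq:exch} concludes.

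(iv) The number $q-\bar d_i$ is the probability, given $\F$, that $i$ is out of bag and $\Es(i)$ is empty. The proportion of such indices is $n^{-1}\sum_{\Gamma:Z_\Gamma=0}|\Gamma|$, whose conditional mean is bounded by \eqref{eq:exch}.
\end{proof}

The next lemma handles the dependence of the splits on the noise. The crude count $(pn)^L$ of tree partitions would require $L\log(n)/n\to0$ in Theorem \ref{thm:cons}, so we count them more carefully. See \citet{leboeuf2020} for related counts.

\begin{lemma}\label{lem:noise}
Let $\zeta$ be a function of $(\bX,W,Y)$ with $|\zeta|\le1$ and $\E[\zeta\mid\bX^{(U)}]=0$, and let $f$ be a bounded function of $\bX^{(U)}$. For an absolute constant $C$,
\[
\E\|\Pi\zeta\|^2\le C\lambda_n,\qquad \E|\ip{\zeta}{\Lambda f}|\le C(\lambda_n+B(f)).
\]
\end{lemma}

\begin{proof}
Fix the points $\bX_i^{(U)}$. We count the partitions of $\{1,\dots,n\}$ that a tree can induce. After deleting the cuts that leave one side without sample points, the tree has $r<L$ internal nodes. The partition is determined by the shape of the tree (at most $4^r$ choices) and, at each internal node, the variable, the side of the smaller child, and the size $b$ of that child.

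The $k$-th largest of the sizes $b$ is at most $n/k$. To see this, visit the $k$ nodes with the largest $b$ by increasing depth, and maintain a family of disjoint children of visited nodes. A new node is contained in at most one member of the family, and is disjoint from the others. Remove that member, if any, and add the two children of the node. We end with at least $k$ disjoint sets, each at least as large as the $k$-th largest $b$.

The product of the sizes is thus at most $n^r/r!\le n^L/L!\le\Xi$, where $\Xi=(en/L)^L$. The number of sequences of $r$ positive integers with product at most $\Xi$ is at most $\Xi^2(\sum_{b\ge1}b^{-2})^r\le2^r\Xi^2$. So there are at most $\sum_{r<L}(16p)^r\Xi^2\le(16p)^L\Xi^2\le e^{5n\lambda_n}$ partitions.

Condition on $S$ and on all $\bX_i^{(U)}$. Since $S$ is independent of the sample, the $\zeta_i$ remain independent and centered. Let $\mathcal V$ be spanned by the block indicators and $\Lambda f$. It has dimension at most $L+1$ and, by Proposition \ref{prop:sym}, is determined by the partition. For each possible $\mathcal V$, take a $1/2$-net of its unit sphere with at most $5^{L+1}$ points, and let $\mathcal Z$ be the union of these nets. The projection $\Pi_{\mathcal V}\zeta$ has norm at most $2\max_{z\in\mathcal Z}|\ip{z}{\zeta}|$. Hoeffding's inequality gives $\P(|\ip{z}{\zeta}|>x)\le2e^{-nx^2/2}$ for each $z$. Integrating the union bound,
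\[
\E\|\Pi_{\mathcal V}\zeta\|^2\le\frac8n\big\{1+\log\big(2\cdot5^{L+1}e^{5n\lambda_n}\big)\big\}\le C\lambda_n.
\]
Finally $\|\Pi\zeta\|\le\|\Pi_{\mathcal V}\zeta\|$ and $|\ip{\zeta}{\Lambda f}|\le\|\Pi_{\mathcal V}\zeta\|\,\|\Lambda f\|$, and we apply Lemma \ref{lem:tree}(ii).
\end{proof}

\subsection{Consistency and Selection}

\begin{lemma}\label{lem:cells}
Let Specification \ref{S:split} hold, $\bX\in[0,1]^p$, and let $f$ be a Lipschitz function of $\bX^{(U)}$. For every integer $0\le k\le D$,
\[
B(f)\le C\{(1-\gamma\delta)^k+2^k\log(2s)/s\},
\]
where $C$ depends only on $p$ and the Lipschitz constant.
\end{lemma}

\begin{proof}
We adapt the argument for median trees of \citet[Chapter 20]{devroye1996}. Let $P_S$ and $P_n$ be the empirical measures of the inputs in $S$ and in the whole sample. For $j\in U$, let $l_j(N)$ be the length of the $j$-th side of a cell $N$. When $N$ is split, the sum of $P_S\,l_j$ over its children is at most $(1-\gamma)P_S(N)l_j(N)$ if the split variable is $j$, and equals $P_S(N)l_j(N)$ otherwise. Summing over the $2^k$ cells of depth $k$, we get $\E\sum_NP_S(N)l_j(N)\le(1-\gamma\delta)^k$.

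We now use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005}. Let $P_\nu$ be the empirical measure of $\nu$ independent draws from $P$, consider a class of sets with shatter coefficient $\mathbb S$, and put $x=\log(4\mathbb S(2\nu)/\alpha)/\nu$. Then each of $P-P_\nu\le2\sqrt{xP}$ and $P_\nu-P\le2\sqrt{xP_\nu}$ holds over the whole class with probability at least $1-\alpha$. They imply $P\le2P_\nu+4x$ and $P_\nu\le2P+4x$.

For boxes, $\mathbb S(2\nu)\le(2\nu+1)^{2p}$. Apply the first inequality to $P_S$ and the second to $P_n$, with $\alpha=1/(2s)$. With probability at least $1-1/s$, all boxes satisfy $P_n(N)\le4P_S(N)+C\log(2s)/s$. Hence
\[
\E\sum_NP_n(N)l_j(N)\le4(1-\gamma\delta)^k+C2^k\log(2s)/s.
\]
The leaves refine the cells of depth $k$, and $l_j^2\le l_j$. So $B(f)\le C\sum_{j\in U}\E\sum_NP_n(N)l_j(N)$.
\end{proof}

Let $\iota$ be a uniform index in $\{1,\dots,n\}$, independent of everything else. The next lemma allows a positive proportion of empty leaves, as happens with fully grown trees.

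\begin{lemma}\label{lem:stone}
(i) For $0<t\le1$, $\P(d_\iota<t/16)\le4L/n+4t+64/(Mt^2)$.

(ii) Let $u^\star$ be an integrable function of $(\bX,W,Y)$, $f=\E[u^\star\mid\bX^{(U)}]$ and $\zeta=u^\star-f$. For every $\F$-measurable vector $u$, every $b>0$ and every bounded function $f'$ of $\bX^{(U)}$,
\[
\E\|d\,(Au-f)\|_1\le\E\|u-u^\star\|_1+2\E[|\zeta|\one_{|\zeta|>b}]+Cb\sqrt{\lambda_n+1/M}+2\E|f-f'|+2\sqrt{B(f')}.
\]
\end{lemma}

\begin{proof}
(i) Call a block small if $|\Gamma|-1<tn/s$. Since $L\le s$, small blocks contain at most $L+tn$ indices. Let $i$ lie in a block $\Gamma$ that is not small. Given $\G$, we have $i\notin\Es$ with probability at least $1/2$, and then $\Es$ misses $\Gamma$ with probability at most $e^{-s(|\Gamma|-1)/n}\le e^{-t}$. So $\bar\xi_i\ge(1-e^{-t})/2\ge t/4$.

Let $\beta_i$ be the probability, given $\F$, that $i$ lies in a small block. Since $\P(i\notin S\mid\F)\ge3/4$, we have $\bar d_i\ge t/8$ whenever $\beta_i\le1/4$. Markov's inequality gives $\P(\beta_\iota>1/4)\le4(L/n+t)$, and Chebyshev's inequality gives $\P(|d_\iota-\bar d_\iota|>t/16)\le64/(Mt^2)$.

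(ii) Let $\zeta_b=\zeta\one_{|\zeta|\le b}-\E[\zeta\one_{|\zeta|\le b}\mid\bX^{(U)}]$. Then $|\zeta_b|\le2b$ and $\E|\zeta-\zeta_b|\le2\E[|\zeta|\one_{|\zeta|>b}]$. Write
\[
d\,(Au-f)=G\{(u-u^\star)+(\zeta-\zeta_b)+(f-f')\}-d\,(f-f')+(Gf'-df')+G\zeta_b.
\]
We bound the first term by Lemma \ref{lem:tree}(i), the second using $d\le1$, and the third by Lemma \ref{lem:tree}(ii). For the last, the conditional independence of the trees and Jensen's inequality give $\E\|G\zeta_b\|^2\le\E\|\bar T\zeta_b\|^2+4b^2/M$. This is at most $Cb^2(\lambda_n+1/M)$ by Lemmas \ref{lem:tree}(iii) and \ref{lem:noise}.
\end{proof}

The two parts are combined through the inequality
\begin{equation}\label{eq:combine}
\E[1\wedge|(Au-f)_\iota|]\le\P(d_\iota<t/16)+16\,t^{-1}\,\E\|d\,(Au-f)\|_1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Apply an increasing bijection from $\R$ to $(0,1)$ to each input and to the cuts. This changes neither the weights nor the target, so we may assume $\bX\in[0,1]^p$. We have $\lambda_n\to0$ and $s\ge2^D\to\infty$, so Lemma \ref{lem:cells} gives $B(f')\to0$ for Lipschitz $f'$. Lipschitz functions are dense in $L^1$ of any probability measure on the cube. Hence Lemma \ref{lem:stone} and \eqref{eq:combine} show that, for each forest and each fixed integrable $u^\star$,
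\begin{equation}\label{eq:transfer}
\E\|u-u^\star\|_1\to0\quad\Longrightarrow\quad\big(Au-\E[u^\star\mid\bX^{(U)}]\big)_\iota\overset{p}{\longrightarrow}0.
\end{equation}

Taking $u=u^\star=W$ and $u=u^\star=Y$, and using boundedness, we get $\E\|\hat\pi-\pi\|_1\to0$ and $\E\|\hat m-[m]_K\|_1\to0$. Put $y=Y-[m]_K$. For all $b>0$,
\[
\E\|(\hat\pi-\pi)y\|_1\le b\,\E\|\hat\pi-\pi\|_1+\E[|y|\one_{|y|>b}],
\]
so the left side tends to zero. Thus \eqref{eq:transfer} applies to $\tW\tY$, $\tW$, $\tY$, $\tW^2$, with $u^\star=wy$, $w$, $y$, $w^2$.

By \eqref{eq:moment}, the argument of $\Psi$ that defines $\hat\tau_\iota$ in \eqref{eq:Psi} differs by $o_{\P}(1)$ from $z^0=(v\tau,0,0,m-[m]_K,v)(\bX_\iota)$. The law of $z^0$ does not depend on $n$. Almost surely, $\Psi$ is continuous at $z^0$ and $\Psi(z^0)=\tau(\bX_\iota)$. The continuous mapping theorem gives $(\hat\tau-\tau)_\iota\to0$ in probability, and $\E\|\hat\tau-\tau\|^2\to0$ by boundedness.

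For the retrained forest, $\hat\tau$ is $\F$-measurable. So \eqref{eq:transfer} also applies to $Q$ and $\hat\tau$, with $u^\star=w(y-\tau w)$ and $u^\star=\tau$. The limiting argument is now $(0,\tau_J,0,\E[y\mid\bX^{(-J)}],v_J)$, where $\Psi$ is continuous and equals $\tau_J$. Hence $\E\|\hat\theta_J-\tau_J\|^2\to0$, and likewise $\E\|\hat\theta_\emptyset-\tau\|^2\to0$. The law of large numbers now gives $\hat V_J\to\E[(\tau-\tau_J)^2]$ and $\hat V\to V>0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Call a random sequence $Z_n$ \emph{small} if $\E[1\wedge|Z_n|]=O(n^{-a})$ for some $a>0$. Since $s\ge2^D\ge n^{c\log2}$, Lemma \ref{lem:cells} with $k=\lfloor D/2\rfloor$ shows that $B(f)$ is small for Lipschitz $f$. The sequences $\lambda_n$ and $1/M$ are small too. In Lemma \ref{lem:stone} and \eqref{eq:combine}, use $\E[|\zeta|\one_{|\zeta|>b}]\le\E[\zeta^2]/b$, take $f'=f$, and choose first $b$ and then $1/t$ as sufficiently low positive powers of $n$. This gives a quantitative form of \eqref{eq:transfer}: if $u^\star$ is square integrable, $f=\E[u^\star\mid\bX^{(U)}]$ is Lipschitz, and $\E\|u-u^\star\|_1$ is small, then $(Au-f)_\iota$ is small.

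Therefore $\E\|\hat\pi-\pi\|^2$ and $\E\|\hat m-m\|^2$ are small. With $y=Y-m$, so is $\E\|(\hat\pi-\pi)y\|_1$, by the Cauchy--Schwarz inequality. For $z^0$ in a compact subset of $\{z_5>z_3^2\}$ and all $z$, we have $|\Psi(z)-\Psi(z^0)|\le C(1\wedge|z-z^0|)$. The functions $v$ and $v\tau$ are Lipschitz, and $\min v>0$. By \eqref{eq:Psi}, $\E\|\hat\tau-\tau\|^2$ is thus small.

Let $J=\emptyset$, or $J=\{j\}$ with $j\notin\mathcal H$. Then $\tau=\tau_J$ almost surely. Since the density is positive and $\tau$ is continuous, $\tau$ is a Lipschitz function of $\bX^{(-J)}$. At index $\iota$, the first four arguments defining $\hat\theta_J$ therefore differ from $(0,\tau,0,0)$ by small quantities.

The function $v_J$ may be irregular, so we compare the fifth argument with $A_Jv$ instead. Taking $u=\tW^2-v$, $u^\star=w^2-v$ and $f=0$ shows that the difference is small. Moreover $(A_Jv)_\iota\in[\min v,1/4]$ unless $d_\iota=0$, and $\P(d_\iota=0)$ is small by Lemma \ref{lem:stone}(i). Since $\Psi(0,\tau,0,0,z_5)=\tau$ for every $z_5>0$, we conclude that $\E\|\hat\theta_J-\tau\|^2$ is small.

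As $\hat V\to V$ in probability, this proves the first claim. For $j\in\mathcal H$, Theorem \ref{thm:cons} gives $\I_n^{(j)}\to\I^{(j)}>0$ in probability, and the second claim follows.
\end{proof}

\subsection{Second-Order Expansion}

The following lemma is the core of the argument. Part (a) bounds a squared error, and parts (b) and (c) show that two linear functionals of the error are of the same order.

\begin{lemma}\label{lem:main}
Let $u^\star$ and $\zeta'$ be functions of $(\bX,W,Y)$ with $\E[u^\star\mid\bX^{(U)}]=f$ and $\E[\zeta'\mid\bX^{(U)}]=0$. Let $h$ be a function of $\bX^{(U)}$, and $u$ an $\F$-measurable vector. Suppose that all of them are bounded by $b$, and put $\kappa=\rho_n+B(f)+\E\|u-u^\star\|^2$. Then, with $C$ depending only on $b$,

(a) $\E\|Au-f\|^2\le C\kappa$;

(b) $\E|\ip{\zeta'}{Au-f}|\le C\kappa$;

(c) $\E|\ip{h}{Au-u}|\le C(\kappa+B(h))$.
\end{lemma}

\begin{proof}
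Put $\zeta=u^\star-f$ and $\Delta=u-u^\star$. For one tree, let
\[
R=Tu-\xi f=T\zeta+T\Delta+(Tf-\xi f).
\]
Lemmas \ref{lem:tree} and \ref{lem:noise} give $\E\|R\|^2\le C\kappa$. The average of $R$ over the trees is $R_M=d\,(Au-f)$, so that
\begin{equation}\label{eq:split}
q\,(Au-f)=R_M+(q-d)(Au-f).
\end{equation}
By Lemma \ref{lem:tree}(iv), $\E\|q-d\|^2\le L/s+1/M$. Since $|Au-f|\le2b$ and $q\ge1/2$, this proves (a).

Let $g$ be $\zeta'$ or $h$. By (a) and the Cauchy--Schwarz inequality, $\E|\ip{g}{(q-d)(Au-f)}|\le C\kappa$. Given $\F$, the variable $\ip{g}{R_M}$ is a mean of $M$ independent copies of $\ip{g}{R}$. Its $L^1$ distance to its conditional expectation is thus at most $C\sqrt{\kappa/M}\le C\kappa$. Hence \eqref{eq:split} yields
\begin{equation}\label{eq:reduce}
\E\Big|\,q\ip{g}{Au-f}-\E\big[\ip{g}{\bar Tu-\bar\xi f}\mid\F\big]\Big|\le C\kappa.
\end{equation}

For (b), the symmetry of $\bar T$ gives
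\[
\ip{\zeta'}{\bar Tu-\bar\xi f}=\ip{\zeta'}{\bar T\zeta}+\ip{\bar T\zeta'}{\Delta}-\ip{\zeta'}{\Lambda f}.
\]
By Lemmas \ref{lem:tree}(iii) and \ref{lem:noise}, these three terms have $L^1$ norms at most $C\lambda_n$, $C(\lambda_n+\E\|\Delta\|^2)$ and $C(\lambda_n+B(f))$. With \eqref{eq:reduce}, this proves (b).

For (c), the symmetry of $\Lambda$ gives
\[
\ip{h}{\bar Tu-\bar\xi f}=\ip{h\bar\xi}{u-f}-\ip{\Lambda h}{f}-\ip{\Lambda h}{\zeta}-\ip{\Lambda h}{\Delta}.
\]
Given $\F$, the first term has mean $\ip{h\bar d}{u-f}$, which is within $CL/s$ of $q\ip{h}{u-f}$ by Lemma \ref{lem:tree}(iv). Since $\Lambda$ is positive semidefinite, $2|\ip{\Lambda h}{f}|\le\ip{h}{\Lambda h}+\ip{f}{\Lambda f}$. By Lemmas \ref{lem:tree}(ii) and \ref{lem:noise}, the last three terms therefore have $L^1$ norms at most $C(\kappa+B(h))$. Inserting this in \eqref{eq:reduce} proves (c), because $(Au-f)-(u-f)=Au-u$.
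\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We write $Z\simeq Z'$ when $\E|Z-Z'|\le Cr_n$, with $C$ depending only on $(K,\eta)$. Put $y=Y-m$, $\varepsilon=y-\tau w$, $\Delta_\pi=\hat\pi-\pi$ and $\Delta_m=\hat m-m$. The variables $w$, $\varepsilon$ and $w\varepsilon$ are centered given $\bX$, and $\psi=w\varepsilon/v$. All vectors below are bounded by a constant depending only on $(K,\eta)$, and $|\tau|\le2K/3$.

\emph{Step 1: centering.} The truncation of $\hat m$ is inactive. By Lemma \ref{lem:main}(a) and (b) for the two regression forests, every bounded $\zeta'$ centered given $\bX$ satisfies
\begin{equation}\label{eq:nuis}
\|\Delta_\pi\|^2\simeq0,\qquad\|\Delta_m\|^2\simeq0,\qquad\ip{\zeta'}{\Delta_\pi}\simeq0,\qquad\ip{\zeta'}{\Delta_m}\simeq0.
\end{equation}

\emph{Step 2: linearization.} Consider the compact set of points $z^0$ such that $z_3^0=z_4^0=0$, $\eta\le z_5^0\le1$, $|z_1^0|,|z_2^0|\le K$ and $|z_1^0/z_5^0+z_2^0|\le2K/3$. The function $\Psi$ is smooth on a neighborhood of this set, and bounded on $\R^5$. So for every such $z^0$ and every $z\in\R^5$,
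\begin{equation}\label{eq:taylor}
|\Psi(z)-\Psi(z^0)|\le C|z-z^0|,\qquad|\Psi(z)-\Psi(z^0)-\nabla\Psi(z^0)\cdot(z-z^0)|\le C|z-z^0|^2,
\end{equation}
where $\nabla\Psi(z^0)=(1/z_5^0,\,1,\,0,\,0,\,-z_1^0/(z_5^0)^2)$.

\emph{Step 3: the initial forest.} Let $g\in\{g_0,g_1\}$. The functions $v\tau$, $g/v$ and $g\tau/v$ are Lipschitz transformations of $(\tau,\tau_J,v)$. The variance within a leaf is half the mean squared difference over pairs of its points. So these three functions have approximation errors at most $CB_n$ in the initial forest.

Apply Lemma \ref{lem:main}(a) to $\tW\tY$, $\tW$, $\tY$, $\tW^2$, with $u^\star=wy$, $w$, $y$, $w^2$. In each case $\|u-u^\star\|^2\simeq0$ by \eqref{eq:nuis}. The argument of $\Psi$ defining $\hat\tau$ is thus at mean squared distance at most $Cr_n$ from $(v\tau,0,0,0,v)$. By \eqref{eq:taylor}, $\|\hat\tau-\tau\|^2\simeq0$. By \eqref{eq:taylor} again, followed by Lemma \ref{lem:main}(c),
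\[
\ip{g}{\hat\tau-\tau}\simeq\ip{g/v}{A(\tW\tY)}-\ip{g\tau/v}{A(\tW^2)}\simeq\ip{g/v}{\tW(\tY-\tau\tW)}.
\]
Now
\[
\tW(\tY-\tau\tW)=w\varepsilon-w\Delta_m+(\tau w-\varepsilon)\Delta_\pi+\Delta_\pi(\Delta_m-\tau\Delta_\pi).
\]
Both $gw/v$ and $g(\tau w-\varepsilon)/v$ are centered given $\bX$, so \eqref{eq:nuis} gives
\begin{equation}\label{eq:lin}
\ip{g}{\hat\tau-\tau}\simeq\ip{g}{\psi},\qquad g\in\{g_0,g_1\}.
\end{equation}

\emph{Step 4: the retrained forests.} Apply Lemma \ref{lem:main} to the forest $A_J$ and the $\F$-measurable vectors $Q$, $\hat\tau$, $\tW$, $\tY$, $\tW^2$, with $u^\star=w\varepsilon$, $\tau$, $w$, $y$, $w^2$. By Steps 1 and 3, $\|u-u^\star\|^2\simeq0$ in each case. The conditional means given $\bX^{(-J)}$ are $(0,\tau_J,0,0,v_J)$. Part (a) and \eqref{eq:taylor} give $\|\hat\theta_J-\tau_J\|^2\simeq0$, and
\begin{equation}\label{eq:orth}
\ip{g_1}{\hat\theta_J-\tau_J}\simeq\ip{g_1/v_J}{A_JQ}+\ip{g_1}{A_J\hat\tau-\tau_J}\simeq0.
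\end{equation}
The last step is part (b), since $g_1$ and $g_1/v_J$ are centered given $\bX^{(-J)}$. In the same way $\|\hat\theta_\emptyset-\tau\|^2\simeq0$, and so $\|\hat\tau-\hat\theta_\emptyset\|^2\simeq0$. The first bound of the theorem is now proved.

\emph{Step 5: the ratio.} Expand the squared norm of $\hat\tau-\hat\theta_J=g_1+(\hat\tau-\tau)-(\hat\theta_J-\tau_J)$. By \eqref{eq:lin} and \eqref{eq:orth}, $\hat V_J\simeq\ip{g_1}{g_1+2\psi}$. Next,
\[
\hat V=\|g_0+\hat\tau-\tau\|^2-\ip{g_0+\hat\tau-\tau}{\one}^2\simeq\ip{g_0}{g_0+2\psi},
\]
where we used \eqref{eq:lin} and $\E\ip{g_0}{\one}^2=V/n\le Cr_n$. With $\bar\phi=\ip{\phi_J}{\one}$, it follows that $\hat V_J-\I^{(J)}\hat V\simeq V\bar\phi$.

The variable $\ip{g_0}{g_0+2\psi}$ is a mean of $n$ independent bounded variables with expectation $V$, and $\hat V$ is bounded. Hence $\E(\hat V-V)^2\le Cr_n$, and $\P(\hat V<V/2)\le Cr_n$. Also $\E[\bar\phi^2]\le C/n\le Cr_n$. On the event $\{\hat V\ge V/2\}$,
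\[
|\I_n^{(J)}-\I^{(J)}-\bar\phi|\le\frac2V\big(|\hat V_J-\I^{(J)}\hat V-V\bar\phi|+|\hat V-V|\,|\bar\phi|\big),
\]
and the right side has expectation at most $Cr_n$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
Theorem \ref{thm:main} and Markov's inequality give $\sqrt n(\I_n^{(J)}-\I^{(J)})=\sqrt n\,\bar\phi+o_{\P}(1)$. Since $\phi_J$ is centered and uniformly bounded, Lyapunov's theorem shows that $\sqrt n\,\bar\phi/\sigma_J$ is asymptotically standard normal.

Once $1/\log n\le\eta$, the denominator of $\hat\psi$ is within $|\Delta_\pi|$ of $v$. Therefore
\[
\|\hat\psi-\psi\|\le C\log(n)\big(\|\Delta_\pi\|+\|\Delta_m\|+\|\hat\tau-\tau\|\big)=o_{\P}(1).
\]
The estimates of $g_0$ and $g_1$ are bounded and consistent in $\|\cdot\|$, and $\I_n^{(J)}$ and $\hat V$ are consistent. So $\|\hat\phi_J-\phi_J\|=o_{\P}(1)$, while $\|\phi_J\|^2-\sigma_J^2=o_{\P}(1)$. Slutsky's lemma concludes.
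\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
All functions appearing in $B_n$ are Lipschitz in the inputs of the corresponding forest. For (i), apply Lemma \ref{lem:cells} with $k=D$, and use $2^D\le L$. For (ii), the leaves have diameter $O(h)$, so $B_n=O(h^2)$. Dropping coordinates cannot increase the number of dyadic cubes met by the support, so we can take $L=O(h^{-p_0})$. Hence $r_n=O(h^2+h^{-p_0}\log(n)/n+1/M)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
Consider a causal tree, a cell $N$ defined by inputs in $\mathcal R\cap U$, and its halves $N_0,N_1$ along another input $j\in U$. Divided by $s$, the criterion \eqref{eq:crit} is a fixed function of the averages over $S$ of $u\one_{N_a}$, for $a\in\{0,1\}$ and $u\in\{1,\tW,\tY,\tW^2,\tW\tY\}$. Their population counterparts are $\E[u^\star\one_{N_a}]$, with $u^\star\in\{1,w,y,w^2,wy\}$ and $y=Y-m$. At this population point the function is continuous, and by \eqref{eq:moment} it equals
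\[
\sum_{a\in\{0,1\}}\frac{\E[v\one_{N_a}]^2}{\P(\bX\in N_a)}\{t(N_a)-t(N)\}^2.
\]
The same holds for a regression tree, with $u=u^\star$ equal to $1$ or to the response, and with $v$ replaced by $1$. This value is positive for $j\in\mathcal R$ by genericity, and zero for $j\notin\mathcal R$ by independence.

The population points form a finite set that does not depend on $n$ or $p$. Hence there is a fixed $\epsilon>0$ with the following property. If all the averages are within $\epsilon$ of their counterparts, every branch splits on inputs in $\mathcal R\cap U$ until they are exhausted. On that event, the functions appearing in $B_n$ for this forest are constant on the leaves, since they depend only on $\bX^{(\mathcal R\cap U)}$.

There are $O(p)$ averages, and replacing $u$ by $u^\star$ changes each by at most $(n/s)\|u-u^\star\|$. By the inequalities of Hoeffding and Markov, the event fails with probability at most
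\[
C\min(1,pe^{-cn})+C\,\E\big[\|\hat\pi-\pi\|^2+\|\hat m-m\|^2\big]
\]
for some $c>0$, and the second term is absent for regression trees. Moreover $\min(1,pe^{-cn})\le C\log(ep)/n\le C\lambda_n$. So $B^W(\pi)+B^Y(m)\le C\lambda_n$, and Lemma \ref{lem:main}(a) then bounds the second term by $C\rho_n$. Therefore $B_n\le C\rho_n$, which is the claim since $L=2^D$.
\end{proof}

\end{document}
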